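# The price of low rank plus sparse covariance structure in high-dimensional regression coefficient estimation

Claude

*Autonomous unpublished manuscript*

ALCE-reg estimates regression coefficients by inserting a low rank plus sparse covariance estimate into the normal equations. We ask how accurate any estimator of this form can be. Under a Gaussian approximate factor model, we find the exact asymptotic minimum of the mean square error over all matrices whose low rank part has rank $o(p)$ and whose sparse part has $o(p^2)$ nonzeros. The matrices may depend arbitrarily on the predictors and need not be well conditioned. This floor lies strictly above the error of optimally tuned RIDGE. When the dimension and the sample size are proportional, only inconsistent covariance estimates reach it, and the largest possible improvement from rank $k$ and $s$ nonzeros is of order $k/p+(s/p^2)\log(ep^2/s)$. We also derive the limiting errors of ALCE-reg and UNALCE-reg, which show that the nuclear norm bias acts as a ridge penalty.

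**KEYWORDS**
factor model, high dimension, metric entropy, nuclear norm, regression coefficient, sparsity

## 1 | INTRODUCTION

With many predictors, least squares must be regularized, and one way to do so is to regularize the matrix that it inverts. Let $X$ be an $n\times p$ predictor matrix and $y$ a response vector, and write $\hat\Sigma_X=X'X/n$ and $\hat\sigma_{XY}=X'y/n$. Every invertible symmetric matrix $A$ defines a plug-in estimator

$$\hat\beta(A)=A^{-1}\hat\sigma_{XY}.\tag{1}$$

Ordinary least squares (OLS) takes $A=\hat\Sigma_X$, and RIDGE (Hoerl & Kennard, 1970) adds a multiple of the identity to it. Farnè and Montanari (2023) proposed ALCE-reg, which takes $A=\hat\Sigma_A=\hat L_A+\hat S_A$, where

$$(\hat L_A,\hat S_A)=\arg\min_{L\succeq0,\;S=S'}\ \tfrac12\|\hat\Sigma_X-L-S\|_F^2+\psi\|L\|_*+\rho\sum_{i\ne j}|S_{ij}|\tag{2}$$

is the ALgebraic Covariance Estimator, written here with the squared loss and unpenalized diagonal of Farnè and Montanari (2020). Its unshrunk version UNALCE, denoted by $\hat\Sigma_U$, adds $\psi$ back to the nonzero eigenvalues of $\hat L_A$ and adjusts the diagonal of $\hat S_A$ so that the diagonal of the sum is unchanged. POET (Fan et al., 2013) is another estimate with the same structure.

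The appeal of ALCE is its algebraic consistency, meaning that it recovers the true rank and sparsity pattern. Yet in the simulations of Farnè and Montanari (2023), more accurate covariance estimates often gave less accurate coefficients. This suggests asking what the structure itself costs. *How small can the error of (1) be if $A$ must be low rank plus sparse, but is otherwise chosen in the best possible way after seeing $X$?*

Particular substitutes for $\hat\Sigma_X$ are known to be costly. Dicker (2011) computed the prediction risk of (1) when $A$ is the true covariance matrix. Li et al. (2022) obtained minimax rates for sparse coefficients when the covariance matrix comes from an independent sample, and Su et al. (2024) derived exact risks of regularized estimators based on such a sample. The closest work is Zhao et al. (2024), who showed that adjusting for predetermined blocks of predictors can be much less accurate than using all of $\hat\Sigma_X$, even when the true matrix is block diagonal. In these results, the substitute is independent of $X$ or is computed by a specified rule on a fixed support. They leave open whether a well-chosen support, with well-chosen entries, could imitate the sampling error in $\hat\Sigma_X$ that OLS and RIDGE exploit.

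In this paper, we show that it cannot, unless the rank is proportional to $p$ or the number of nonzeros is proportional to $p^2$. To our knowledge, this is the first risk bound that holds uniformly over low rank plus sparse plug-ins. Its leading term is exact and, for $p$ proportional to $n$, its remainder has the optimal order.

The argument is in the spirit of Valiant's (1977) proof that generic matrices are not low rank plus sparse. The main difficulty is that the inverse of an ill-conditioned sparse matrix is an unstable function of its entries. General covering bounds for algebraic sets (Zhang & Kileel, 2023) would cost a factor $\log p$ here. We avoid this by combining a Bézout count with a volume argument for complex varieties that goes back to Gromov (2003).

Section 2 sets out the model and Section 3 states the results. Section 4 compares the formulas with the published simulations, and Section 5 concludes. All proofs are in the Supporting Information.

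### 1.1 | Notation

For a matrix $M$, we write $\|M\|_0$ for the number of nonzeros and $\|M\|_\infty$ for the largest absolute entry. The Frobenius, spectral and nuclear norms are $\|M\|_F$, $\|M\|_2$ and $\|M\|_*$. The conjugate transpose is $M^\dagger$ and the diagonal part is $\mathrm{diag}(M)$. For symmetric $M$, the eigenvalues $\lambda_j(M)$ are in decreasing order. The map $\mathcal T_\rho$ soft-thresholds the off-diagonal entries at level $\rho$. Limits are taken as $p\to\infty$. The positive constants $c,C$ may change between occurrences and, unless stated otherwise, depend only on the constant $c_0$ below.

## 2 | THEORETICAL FRAMEWORK

We consider the model

$$y=X\beta+\varepsilon,\qquad X=FB'+X_0,\qquad X_0=Z(S^*)^{1/2}.\tag{3}$$

Here $B$ is a $p\times r$ loading matrix of rank $r$, and $F$ and $Z$ have independent standard normal entries. We take $\varepsilon\sim N(0,\sigma^2I)$ and $\beta\sim N(0,\tau^2I/p)$, with $F,Z,\varepsilon,\beta$ independent. The predictor covariance matrix is $\Sigma_X=L^*+S^*$, where $L^*=BB'$.

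Put $\nu=\sigma^2p/(n\tau^2)$. If $A$ depends only on $X$, the relative mean square error $\tau^{-2}\,\mathbb E(\|\hat\beta(A)-\beta\|^2\mid X)$ equals

$$R(A)=\frac1p\|A^{-1}\hat\Sigma_X-I\|_F^2+\frac\nu p\,\mathrm{tr}(A^{-1}\hat\Sigma_XA^{-1}).\tag{4}$$

Only the second moments of $\beta$ enter (4). Hence $R(A)$ is also the average error over the sphere $\|\beta\|=\tau$, and it bounds the worst error on that sphere from below.

**Definition 1.** For $k\ge0$ and $p\le s\le p^2$, the class $\mathcal C(k,s)$ consists of the invertible matrices $A$ such that $A$ or $A^{-1}$ equals $L+S$, where $L$ and $S$ are real symmetric, $\mathrm{rk}(L)\le k$ and $\|S\|_0\le s$. Its complexity is

$$\omega=\frac{k+r}{p}+\frac{s}{p^2}\log\frac{ep^2}{s}.$$

Every algebraically consistent estimate belongs to $\mathcal C(r,\|S^*\|_0)$, and for this class $\omega\to0$ as soon as $r=o(p)$ and $\|S^*\|_0=o(p^2)$. Definition 1 also covers banded, thresholded and sparse precision matrix estimates.

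**Assumption 1.** For a constant $c_0\in(0,1)$, we have $c_0I\preceq S^*\preceq I/c_0$, $p/n\le1/c_0$ and $\nu\le1/c_0$.

**Assumption 2.** In addition, $p/n\ge c_0$ and $r=o(p)$.

Let $\mu_j=\lambda_j(S^*)$, and define

$$\kappa=\nu+\frac{\mathrm{tr}(S^*)}n,\qquad D_0=\Big(1+\frac1n\Big)S^*+\kappa I,$$

$$R_0=1-\frac{\mathrm{tr}(D_0^{-1}S^*)}p=\frac1p\sum_{j=1}^p\frac{\kappa}{\mu_j+\kappa}+O(n^{-1}).\tag{5}$$

For invertible symmetric $D$, let

$$\Phi(D)=R_0+\frac1p\,\mathrm{tr}\big[(D^{-1}-D_0^{-1})^2S^*D_0\big].\tag{6}$$

A Wishart moment calculation (Section S1) shows that $\Phi(D)$ is the expected error of a *nonrandom* matrix $D$ in the model *without factors*. Its minimum is $R_0$, while

$$\Phi(S^*)=\frac\kappa p\,\mathrm{tr}\big[(S^*)^{-1}\big]+\frac1n.\tag{7}$$

## 3 | ESTIMATION FRAMEWORK

Our main result says that looking at the data does not let a low rank plus sparse matrix improve on $R_0$.

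**Theorem 1.** *Under Assumption 1, with probability at least $1-C/p$, every $A\in\mathcal C(k,s)$ satisfies*

$$R(A)\ \ge\ (1-C\omega)R_0+\frac cp\sum_{j=1}^p\min\big\{\lambda_j(A^{-1}-D_0^{-1})^2,\ \kappa\big\}.$$

There is no condition on the strength of the factors, or on the size, signs or conditioning of $L$ and $S$. The last term shows that, when $\omega\to0$, approaching the floor $R_0$ requires $A^{-1}$ to be close to $D_0^{-1}$ in all but $o(p)$ directions.

Let us compare the floor with the unstructured estimators. The posterior mean of $\beta$ is RIDGE with $A=\hat\Sigma_X+\nu I$. Under Assumptions 1 and 2 with fixed $\nu>0$, the Marčenko–Pastur theorem (see Dobriban & Wager, 2018) gives its error as

$$\frac1p\sum_{j}\frac{\kappa_R}{\mu_j+\kappa_R}+o_P(1),\qquad\text{where }\kappa_R>0\text{ solves }\ \kappa_R=\nu+\frac1n\sum_j\frac{\mu_j\kappa_R}{\mu_j+\kappa_R}.\tag{8}$$

Since $\kappa-\kappa_R=n^{-1}\sum_j\mu_j^2/(\mu_j+\kappa_R)\ge c$, the floor exceeds (8) by a positive constant. The ratio can be arbitrarily large. For example, if $S^*=I$ and $p/n\to\gamma<1$, the error of RIDGE vanishes with the noise, whereas $R_0$ tends to $\gamma/(1+\gamma)$.

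The loss persists in large samples. OLS has expected error $\nu n\,\mathrm{tr}(\Sigma_X^{-1})/\{p(n-p-1)\}$. If $p/n\to0$, $r=o(p)$ and $\sigma^2/\tau^2>0$ is fixed, the ratio of $R_0$ to this error is asymptotic to

$$\frac\kappa\nu=1+\frac{\tau^2\,\mathrm{tr}(S^*)}{p\,\sigma^2}.$$

Next, accurate covariance estimates cannot even reach the floor.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\omega\to0$, $\hat A\in\mathcal C(k,s)$ and $\|\hat A^{-1}-\Sigma_X^{-1}\|_F^2=o_P(p)$. Then $R(\hat A)\ge\Phi(S^*)-o_P(1)$, and $\Phi(S^*)\ge R_0+c$.*

In practice the thresholds are selected using $y$. This does not circumvent Theorem 1, even if the selection is made by an oracle who knows $\beta$.

**Corollary 2.** *Under Assumption 1, suppose that $\omega\to0$. Let $A_1,\dots,A_m\in\mathcal C(k,s)$ be functions of $X$, with $\log m=o(p)$. Then*

$$\min_{j\le m}\|\hat\beta(A_j)-\beta\|^2\ge\{1-o_P(1)\}\,\tau^2R_0.$$

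We now show that both the floor and the complexity $\omega$ are sharp. Let $\hat L_r$ be the rank $r$ principal component approximation of $\hat\Sigma_X$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\|\hat S-S^*\|_F^2=o_P(p)$ and that, with probability tending to one, the eigenvalues of $\hat S$ lie in a fixed compact subset of $(0,\infty)$. Then*

$$R(\hat L_r+\hat S)=\Phi(S^*)+o_P(1),\qquad R(\hat L_r+\hat S+\kappa I)=R_0+o_P(1).$$

*(ii) Suppose that $\|S^*\|_0=o(p^2)$, $k\ge r$, $s\ge\|S^*\|_0$, $k/p\to a\in[0,1]$ and $s/p^2\to\delta\in[0,1]$. Put $w=a+\delta\log(e/\delta)$, with $w=a$ if $\delta=0$. Then*

$$cw-o_P(1)\ \le\ R_0-\inf_{A\in\mathcal C(k,s)}R(A)\ \le\ Cw+o_P(1).$$

*The same holds if the infimum is restricted to $A=L+S$ with $L\succeq0$ and $S\succ0$.*

Part (i) applies to POET whenever its residual estimate is consistent in spectral norm. Adding $\kappa I$ changes neither the rank of the first component nor the sign pattern of the second, so the floor is compatible with algebraic consistency. The right amount of inflation is the RIDGE penalty $\nu$ plus $\mathrm{tr}(S^*)/n$, which is positive even without noise. By part (ii), a nonvanishing improvement on $R_0$ is possible if and only if $a>0$ or $\delta>0$.

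It remains to locate ALCE-reg itself. Let $P$ be the orthogonal projector onto the range of $L^*$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $r\ge1$ fixed, $\|L^*\|_\infty\le1/c_0$ and $\lambda_r(L^*)\ge c_0p$. Suppose that every row of $S^*$ has at most $1/c_0$ nonzeros and satisfies $S^*_{ii}\ge c_0+\sum_{j\ne i}|S^*_{ij}|$. Let the thresholds be nonrandom, with*

$$\psi\to\infty,\qquad\psi\le(1-c_0)\lambda_r(L^*),\qquad(\rho-\psi\|P\|_\infty)\sqrt{n/\log p}\to\infty.$$

*Put $S_\psi=\mathcal T_\rho(S^*+\psi P)$. Then (2) has a unique solution with probability tending to one, and*

$$R(\hat\Sigma_A)=\Phi(S_\psi)+o_P(1),\qquad R(\hat\Sigma_U)=\Phi\big(S_\psi-\psi\,\mathrm{diag}(P)\big)+o_P(1).$$

The rule $\rho=\psi/\sqrt p$ of Farnè and Montanari (2023) meets the condition on $\rho$ whenever $\psi/\sqrt{\log p}\to\infty$.

Theorem 3 is easiest to read for diagonal $S^*$, where $S_\psi=S^*+\psi\,\mathrm{diag}(P)$. The variance that the nuclear norm removes from the factors reappears on the diagonal, as a ridge penalty $\psi P_{jj}$ on predictor $j$. By (6), ALCE-reg then attains the floor if and only if

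$$\frac1p\sum_{j=1}^p(\psi P_{jj}-\kappa)^2\to0.$$

Unshrinking removes exactly this penalty, so UNALCE-reg has the larger error (7).

Two further comparisons are useful. First, Farnè and Montanari (2023, Section 3) assign to ALCE-reg the error $\nu\,\mathrm{tr}(\hat\Sigma_A^{-1})/p$, in our normalization. This omits the first term of (4), which for consistent estimates turns $\nu$ into $\kappa$. Second, applying (7) with $\Sigma_X$ in place of $S^*$ gives

$$\mathbb E\,R(\Sigma_X)=\Big(\kappa+\frac{\mathrm{tr}(L^*)}n\Big)\frac{\mathrm{tr}(\Sigma_X^{-1})}p+\frac1n,$$

the analogue of Proposition 3 of Dicker (2011). With pervasive factors, this exceeds (7) by a positive constant. An estimated low rank part cancels the sampling error due to the factors, which the true matrix does not do.

## 4 | SIMULATION STUDY REVISITED

We ran no new simulations, but the formulas can be set against Tables 2–7 of Farnè and Montanari (2023). There the residual component carries 20% of the predictor variance, the noise variance is 1% of the signal variance, and $\mathbb E\beta_j^2=101$. Approximating $S^*$ by a multiple of the identity and rescaling it to $I$ gives $\nu=0.05\,p/n$ and $\kappa=1.05\,p/n$. A relative error $R$ then corresponds to a root mean square error of $\sqrt{101R}$ per coefficient. The comparison is informal, because their coefficients have nonzero mean and their $S^*$ is not scalar.

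**TABLE 1** Theoretical values (italics) and published root mean square errors.

| Scenario | $p/n$ | *Floor (5)* | ALCE | UNALCE | *Value (7)* | POET | *RIDGE (8)* | RIDGE |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.4 | *5.47* | 5.70 | 6.39 | *6.51* | – | *1.79* | 2.78 |
| 2 | 1 | *7.19* | 8.71 | 10.24 | *10.30* | 10.79 | *4.49* | 9.48 |
| 3 | 1 | *7.19* | 7.33 | 8.15 | *10.30* | 10.65 | *4.49* | 9.52 |
| 4 | 2.5 | *8.55* | 10.30 | 12.90 | *16.28* | 18.63 | *7.97* | 9.67 |
| 5 | 2 | *8.27* | 8.75 | 9.93 | *14.56* | 16.19 | *7.40* | 9.57 |
| 6 | 5 | *9.21* | 12.47 | 15.87 | *23.03* | – | *9.05* | 9.76 |

*Note:* Two POET entries appear to be misprinted and are omitted. Scenario 1 repeats Scenario 2, and Scenario 6 reports a negative standard deviation.

All the structured estimators lie above the floor, and ALCE-reg comes within 6% of it in the three scenarios with $n=250$. This suggests that no other low rank plus sparse estimate would have done much better there. The published RIDGE errors in Scenarios 2 and 3 are far above (8). Together with reported biases near $-9.4$, this points to excessive penalization.

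## 5 | CONCLUSIONS

We have determined the best accuracy available to a regression estimator built by inverting a low rank plus sparse matrix. When $p$ and $n$ are proportional, there are two separate costs. The structure raises the error from the RIDGE value (8) to the floor (5), and consistency of the covariance estimate raises it further, to at least (7). The second cost is removed by adding $\kappa I$, which the nuclear norm bias of ALCE can imitate. The first can be reduced only by using a positive fraction of all eigendirections or of all entries.

Our results concern Gaussian predictors with a well-conditioned residual covariance matrix, and errors averaged over the direction of $\beta$. They do not exclude better performance at particular coefficient vectors. We have found the order of the gain in Theorem 2(ii), but its exact dependence on $a$ and $\delta$ remains open.

## SUPPORTING INFORMATION

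### S1 | Preliminaries

We call a matrix *bounded* if its spectral norm is at most $C$. Lipschitz constants refer to Frobenius norms. Put

$$W=X_0'X_0/n,\quad N=\big[\,W,\ \sqrt{\nu/n}\,X_0'\,\big],\quad J=[\,I,\ 0\,],\quad M=D_0^{-1},\quad Y=\kappa^{-1/2}(MN-J).$$

The Wishart identity $\mathbb EW^2=(1+1/n)(S^*)^2+\mathrm{tr}(S^*)S^*/n$ gives

$$Q:=\mathbb ENN'=S^*D_0\succeq c_0^2I,\qquad\mathbb EYN'=0,\qquad\mathbb EYY'=\frac{I-MS^*}\kappa\preceq\frac2{c_0}I.\tag{S1}$$

The last inequality uses $I-MS^*=M(\kappa I+S^*/n)$ and $S^*/n\preceq\kappa I$. In particular, $\kappa\,\mathbb E\|Y\|_F^2=pR_0$. Since

$$D^{-1}N-J=\sqrt\kappa\,Y+(D^{-1}-M)N,\tag{S2}$$

we obtain $\mathbb E\|D^{-1}N-J\|_F^2=p\,\Phi(D)$ for nonrandom $D$. Assumption 1 also gives $c_0p/n\le\kappa\le C$ and $c\kappa\le R_0\le C\kappa$.

By (4), $pR(A)=\|\mathcal E(A)\|_F^2$, where

$$\mathcal E(A)=\big[\,A^{-1}\hat\Sigma_X-I,\ \sqrt{\nu/n}\,A^{-1}X'\,\big]=A^{-1}N-J+A^{-1}\big[\,\hat\Sigma_X-W,\ \sqrt{\nu/n}\,BF'\,\big].$$

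The last bracket has rank at most $3r$. Let $\Pi$ be the orthogonal projector onto its kernel, so that $\mathcal E(A)\Pi=(A^{-1}N-J)\Pi$ for every $A$. Duality of the nuclear and spectral norms gives

$$\big|\,\|T_1\|_F^2-\|T_2\|_F^2\,\big|\le C\,\mathrm{rk}(T_1-T_2)\quad\text{for bounded }T_1,T_2.\tag{S3}$$

Let $\mathcal G=\{Z:\|Z'Z/n-I\|_2\le C_0\sqrt{p/n}\}$. For a suitable $C_0$, the standard tail bound for sample covariance matrices (Vershynin, 2018, Theorem 4.6.1) gives $\mathbb P(\mathcal G^c)\le2e^{-p}$. We have

$$\|Y\|_2\le C\kappa^{-1/2}\big(\|W-S^*\|_2+\kappa+\sqrt{\nu\|W\|_2}\big).$$

Hence $Y$ and $N$ are bounded on $\mathcal G$, and the same tail bound shows that $\zeta=1+\|Y\|_2+\|N\|_2$ satisfies $\mathbb E\zeta^8\le C$. On $\mathcal G$ we have $\|Z\|_2\le C\sqrt n$, so $N$ is a $C/\sqrt n$-Lipschitz function of $Z$ there. As $n\kappa\ge c_0p$, the matrices $Y$, $N$, $YY'$, $YN'$ and $NN'$ are all $C/\sqrt p$-Lipschitz on $\mathcal G$.

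**Lemma S1.** *If a real function $f(Z)$ is $\ell$-Lipschitz on $\mathcal G$ and $|f|\le Cp^2\zeta^4$ everywhere, then for $x>0$,*

$$\mathbb P\big(Z\in\mathcal G,\ |f-\mathbb Ef|>\ell\sqrt{2x}+C/p\big)\le2e^{-x}.$$

*Proof.* Extend $f|_{\mathcal G}$ to an $\ell$-Lipschitz function on the whole space, and truncate it at $\pm\sup_{\mathcal G}|f|$. By the Cauchy–Schwarz inequality, its mean differs from $\mathbb Ef$ by at most $Cp^2e^{-p/2}\le C/p$. Apply Gaussian concentration to the extension. ∎

**Lemma S2.** *Let $\mathcal A(x)$ and $\mathcal B(x)$ be complex $p\times p$ matrices that are affine in $x\in\mathbb C^d$, where $1\le d\le p^2$. Let $\mathcal K$ be a subset of $\{\mathcal A(x)^{-1}\mathcal B(x):\det\mathcal A(x)\ne0\}$ with Frobenius diameter at most $t$. Then $\mathcal K$ contains an $\epsilon$-net of cardinality at most*

$$(ep^2/d)^d\,(1+2t/\epsilon)^{2d}.$$

*Proof.* Let $V$ be the Zariski closure of the image of $x\mapsto\mathcal A(x)^{-1}\mathcal B(x)$. It is irreducible, of dimension $m\le d$, and we may assume $m\ge1$. Restrict $x$ to an $m$-dimensional affine subspace on which the differential has rank $m$ at some point. The restricted map still has dense image in $V$, and its fibres are finite and nonempty outside a proper subvariety of $V$.

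A generic affine subspace $\Lambda$ of codimension $m$ avoids that subvariety and meets $V$ in $\deg V$ points. Consider the system

$$\mathcal A(x)K=\mathcal B(x),\qquad K\in\Lambda,$$

in $(x,K)\in\mathbb C^m\times\mathbb C^{p^2}$. Its solutions in the open set $\{\det\mathcal A(x)\ne0\}$ are finite in number, hence isolated, and there are at least $\deg V$ of them. The system has $p^2$ equations of bidegree at most $(1,1)$ and $m$ equations of bidegree $(0,1)$. The multihomogeneous Bézout theorem (Morgan & Sommese, 1987) bounds the number of isolated solutions by the coefficient of $z_1^mz_2^{p^2}$ in $(z_1+z_2)^{p^2}z_2^m$. Therefore

$$\deg V\le\binom{p^2}m\le(ep^2/d)^d.$$

For $K\in V$, divide the $2m$-dimensional volume of the part of $V$ within distance $u$ of $K$ by the volume of a ball of radius $u$ in $\mathbb C^m$. By Lelong's monotonicity theorem and the volume growth of algebraic sets, this ratio lies in $[1,\deg V]$ for every $u>0$ (see Chirka, 1989).

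Take points of $\mathcal K$ at mutual distances greater than $\epsilon$. The balls of radius $\epsilon/2$ around them are disjoint, and they lie in the ball of radius $t+\epsilon/2$ around any one of the points. Comparing volumes in $V$, there are at most $\deg V\,(1+2t/\epsilon)^{2m}$ points. A maximal such set is an $\epsilon$-net. ∎

### S2 | Proofs of Theorem 1 and its corollaries

Fix $\eta\in(0,1/4]$. In this section constants may also depend on $\eta$. Put $\theta=(\eta c_0^3/2)^{1/2}$, so that $\theta^2\,\mathbb EYY'\preceq\eta Q$ by (S1). For invertible real symmetric $A$, define

$$\Delta_A=\kappa^{-1/2}(A^{-1}-M),\qquad U_A=(I+\mathrm i\theta\Delta_A)^{-1},\qquad K_A=U_A\Delta_A.$$

Because $\Delta_A$ is real symmetric, $\|U_A\|_2\le1$ and $\|K_A\|_2\le1/\theta$, however badly $A$ is conditioned. Moreover,

$$U_A=I-\mathrm i\theta K_A,\qquad K_A^\dagger K_A=\Delta_A^2(I+\theta^2\Delta_A^2)^{-1},\qquad U_A^\dagger U_A=I-\theta^2K_A^\dagger K_A.$$

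Let $G(K)=(I-\mathrm i\theta K)Y+KN$. By (S2), $U_A\mathcal E(A)\Pi=\sqrt\kappa\,G(K_A)\Pi$, and hence

$$pR(A)\ge\kappa\,\|G(K_A)\Pi\|_F^2.\tag{S4}$$

We show that, with probability at least $1-C/p$, we have $Z\in\mathcal G$ and, for all $A\in\mathcal C(k,s)$,

$$\|G(K_A)\Pi\|_F^2\ge\frac{pR_0}\kappa+(1-2\eta)\,\mathrm{tr}(K_A^\dagger K_AQ)-Cp\,\omega.\tag{S5}$$

Theorem 1 follows on taking $\eta=1/4$, because $Q\succeq c_0^2I$, $\kappa\le CR_0$ and $t^2/(1+\theta^2t^2)\ge\min(t^2,1)/2$.

*Step 1: removal of the low rank terms.* Write $A=(L+S)^{\pm1}$. Both sides of (S5) are continuous in $A$. Replacing $S$ by $S+tI$ and letting $t\to0$, we may thus assume that $S$ is invertible and has at most $s$ off-diagonal nonzeros.

Put $A_0=S^{\pm1}$, with the same sign. Then $A^{-1}-A_0^{-1}$ has rank at most $k$, and by the resolvent identity so do $U_A-U_{A_0}$ and $K_A-K_{A_0}$. On $\mathcal G$, the bounded matrices $G(K_A)\Pi$ and $G(K_{A_0})$ therefore differ by rank at most $k+3r$. Likewise, $K_AQ^{1/2}$ and $K_{A_0}Q^{1/2}$ differ by rank at most $k$.

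Set $h=s\log(ep^2/s)\ge p\log(ep)$, so that $p\,\omega=k+r+h/p$. The function $\|Y\|_F^2$ is $C$-Lipschitz on $\mathcal G$. Lemma S1 with $x=\log p$ gives $\|Y\|_F^2\ge pR_0/\kappa-Ch/p$ with probability at least $1-C/p$. By (S3), it now suffices to prove that

$$\Psi(K):=\|G(K)\|_F^2-\|Y\|_F^2-(1-2\eta)\,\mathrm{tr}(K^\dagger KQ)\ge-Ch/p\tag{S6}$$

simultaneously for all matrices $K=K_{A_0}$.

*Step 2: a single matrix.* Fix such a $K$, and let $f=\|G(K)\|_F^2-\|Y\|_F^2$. By (S1),

$$\mathbb Ef=\mathrm{tr}\big[K^\dagger K(Q-\theta^2\,\mathbb EYY')\big]\ge(1-\eta)\,\mathrm{tr}(K^\dagger KQ).$$

With $\tilde N=N-\mathrm i\theta Y$, we have

$$f=2\,\mathrm{Re}\,\mathrm{tr}(K\tilde NY')+\mathrm{tr}(K^\dagger K\tilde N\tilde N^\dagger).$$

Since $\|K^\dagger K\|_F\le\|K\|_F/\theta$, the function $f$ is $C\|K\|_F/\sqrt p$-Lipschitz on $\mathcal G$. Let $x\ge1$. By Lemma S1, on $\mathcal G$ and outside an event of probability at most $2e^{-x}$,

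$$\Psi(K)\ge\eta c_0^2\|K\|_F^2-C\|K\|_F\sqrt{x/p}-C/p\ge-Cx/p.\tag{S7}$$

*Step 3: all matrices.* There are at most $\sum_{j\le s}\binom{p^2}j\le e^h$ off-diagonal supports. For each of them, $S$ is linear in $d=\min(2s,p^2)$ parameters, some possibly redundant. If $A_0=S$, then

$$K_{A_0}=\big\{\sqrt\kappa\,S+\mathrm i\theta(I-SM)\big\}^{-1}(I-SM).$$

If $A_0=S^{-1}$, then $\Delta_{A_0}$ is itself affine in $S$. In both cases Lemma S2 applies, with $t=2\sqrt p/\theta$ and $\epsilon=s/p^{3/2}$. Taking the union over supports and signs, we obtain a nonrandom $\epsilon$-net of the matrices $K_{A_0}$, consisting of at most $e^{Ch}$ such matrices.

Apply (S7) to every net point, with $x$ a sufficiently large multiple of $h$. The total failure probability is at most $2e^{-p}$. On $\mathcal G$, the function $\Psi$ is $C\sqrt p$-Lipschitz on $\{K:\|K\|_2\le1/\theta\}$, so leaving the net costs at most $C\sqrt p\,\epsilon\le Ch/p$. This proves (S6), and with it (S5) and Theorem 1. ∎

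**Proof of Corollary 1.** The matrix $\Sigma_X^{-1}-(S^*)^{-1}$ is bounded and has rank at most $r$, so $\|\Delta_{\hat A}-\Delta_{S^*}\|_F=o_P(\sqrt p)$. For symmetric matrices and a Lipschitz function $g$, we have the standard inequality

$$\|g(T_1)-g(T_2)\|_F\le\mathrm{Lip}(g)\,\|T_1-T_2\|_F.\tag{S8}$$

Apply it to $g(t)=t^2/(1+\theta^2t^2)$. By (S4) and (S5),

$$R(\hat A)\ge R_0+(1-2\eta)\frac\kappa p\,\mathrm{tr}\{g(\Delta_{S^*})Q\}-o_P(1).$$

As $\Delta_{S^*}$ is bounded, the nonrandom part of the right side tends to $\Phi(S^*)$ as $\eta\to0$, uniformly in $p$. Finally, $\kappa\ge c_0^2$ and (6) give $\Phi(S^*)\ge R_0+c$. ∎

**Proof of Corollary 2.** Take $\eta=1/4$ and condition on $F$ and $Z$, on the event in (S5). We can write $\hat\beta(A)-\beta=\tau p^{-1/2}\mathcal E(A)\xi$, where $\xi$ is standard normal in $\mathbb R^{p+n}$. The two terms of

$$U_A\mathcal E(A)\xi=\sqrt\kappa\,G(K_A)\Pi\xi+U_A\mathcal E(A)(I-\Pi)\xi$$

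are independent. Shifting a centered Gaussian vector cannot increase the probability that it falls in a centered ball (Anderson, 1955). Hence $\|\mathcal E(A)\xi\|^2$ stochastically dominates $\kappa\|G(K_A)\Pi\xi\|^2$.

The matrix $G(K_A)\Pi$ is bounded, and for large $p$ its squared Frobenius norm is at least $(1-C\omega)pR_0/\kappa\ge cp$. For fixed $\epsilon\in(0,1)$ and large $p$, Gaussian concentration therefore gives

$$\mathbb P\big\{\|\hat\beta(A_j)-\beta\|^2<(1-\epsilon)\tau^2R_0\mid F,Z\big\}\le2e^{-c\epsilon^2p}.$$

A union bound over $j\le m$ completes the proof. ∎

### S3 | Proof of Theorem 2

From now on Assumptions 1 and 2 hold, so that $c\le\kappa\le C$.

**Lemma S3.** *Let $A=L+D$, where $L\succeq0$, $\mathrm{rk}(L)\le r$ and $cI\preceq D\preceq CI$. Suppose that $\hat\Sigma_X=LT_1+T_2$ with $T_1,T_2$ bounded. Then, on $\mathcal G$,*

$$pR(A)=\|D^{-1}N-J\|_F^2+O(r).$$

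*If these conditions hold with probability tending to one, and $\|D-D_1\|_F^2=o_P(p)$ for a nonrandom $D_1\succeq cI$, then $R(A)=\Phi(D_1)+o_P(1)$. The constants in the hypotheses may be arbitrary.*

*Proof.* The matrices $A^{-1}$ and $A^{-1}L=I-A^{-1}D$ are bounded. Hence so are $A^{-1}\hat\Sigma_X$, $A^{-1}\hat\Sigma_XA^{-1}$ and $\mathcal E(A)$. The last differs from $D^{-1}N-J$ by rank at most $4r$, and (S3) gives the first claim.

For the second, $\|(D^{-1}-D_1^{-1})N\|_F=o_P(\sqrt p)$. The function $\|D_1^{-1}N-J\|_F^2$ has mean $p\,\Phi(D_1)$ and is $C$-Lipschitz on $\mathcal G$, so Lemma S1 applies. ∎

Since $X-X_0$ has rank at most $r$, we have $\|\hat\Sigma_X-\hat L_r\|_2\le\|W\|_2$. Lemma S3 thus applies to $L=\hat L_r$ with $T_1=I$. As $\Phi(S^*+\kappa I)=R_0+o(1)$, part (i) follows.

The upper bound in (ii) follows from Theorem 1. For the lower bound, we construct matrices $\hat L_r+D_0+H$ that gain $ca$ and $c\delta\log(e/\delta)$, respectively. The better of the two gains $cw$, and $H=0$ covers the case $w=0$.

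*Step 1: the effect of a perturbation.* Let $H$ be symmetric with $\|H\|_2\le c_0/2$, and put $D=D_0+H$. Then $D^{-1}-M=-MHM+MHD^{-1}HM$, and the last term has nuclear norm at most $C\|H\|_F^2$. By (S2), Lemma S3 and $\kappa\|Y\|_F^2=pR_0+o_P(p)$,

$$p\{R_0-R(\hat L_r+D)\}\ge\mathrm{tr}(H\Gamma)-C_1\|H\|_F^2-o_P(p)\tag{S9}$$

uniformly in $H$, where

$$\Gamma=\sqrt\kappa\,M(YN'+NY')M=M\big\{M(W^2+\nu W)+(W^2+\nu W)M-2W\big\}M.$$

The matrix $\Gamma$ has mean zero, and on $\mathcal G$ it is bounded and $C/\sqrt p$-Lipschitz. We claim that

$$\mathbb E\|\Gamma\|_F^2\ge cp.\tag{S10}$$

By rotation invariance, we may take $S^*$ diagonal for this calculation. For distinct $i,j,l$ and sample indices $\alpha\ne\gamma$, the monomial $Z_{\alpha i}Z_{\alpha l}Z_{\gamma l}Z_{\gamma j}$ appears in $\Gamma_{ij}$ with coefficient

$$M_{ii}M_{jj}(M_{ii}+M_{jj})\sqrt{\mu_i\mu_j}\,\mu_l/n^2\ge c/n^2.$$

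It is a product of four distinct standard normal variables, so it is orthogonal to every other monomial of degree at most four. Bessel's inequality gives $\mathbb E\Gamma_{ij}^2\ge cn(n-1)(p-2)/n^4$, which proves (S10).

*Step 2: the gain from rank.* By Lemma S1, $\mathrm{tr}(\Gamma)=o_P(p)$ and, with probability tending to one, $\|\Gamma\|_F^2\ge cp$. The positive eigenvalues of $\Gamma$ then sum to

$$\tfrac12\{\|\Gamma\|_*+\mathrm{tr}(\Gamma)\}\ge\tfrac12\{\|\Gamma\|_F^2/\|\Gamma\|_2+\mathrm{tr}(\Gamma)\}\ge cp.$$

As $\Gamma$ is bounded, at least $c_1p$ of them exceed $c_1$, for some $c_1\in(0,1)$.

Let $m=\min(k-r,\lfloor c_1p\rfloor)$ and $t=\min\{c_0/2,\,c_1/(2C_1)\}$. Let $H$ be $t$ times the projector onto the $m$ leading eigenvectors of $\Gamma$. The matrix $\hat L_r+H\succeq0$ has rank at most $k$, and $\|D_0\|_0\le s$. The right side of (S9) is at least $tc_1m/2-o_P(p)\ge cap-o_P(p)$.

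*Step 3: the entries of $\Gamma$.* Each $\Gamma_{ij}$ is a polynomial in $Z$. By the product rule, its gradient has norm at most $Cn^{-1/2}(1+\|Z\|_2/\sqrt n)^3$, and its Hessian has spectral norm at most $Cn^{-1}(1+\|Z\|_2/\sqrt n)^2$. The Gaussian Poincaré inequality gives $v_{ij}^2:=\mathbb E\Gamma_{ij}^2\le C/n$. Together with (S10), this shows that, for some $c_2>0$, a fraction at least $c_2$ of the pairs $i\ne j$ satisfy $v_{ij}\ge c_2/\sqrt n$. Call these pairs good.

Theorem 2.2 of Chatterjee (2009) states that, for a $C^2$ function $f$ of independent standard normal variables with finite fourth moment, the total variation distance between the standardized $f$ and $N(0,1)$ is at most

$$2\sqrt5\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|_2^4)^{1/4}/\mathrm{Var}(f).$$

For good pairs, $\xi_{ij}=\Gamma_{ij}/v_{ij}$ is therefore within $C/\sqrt n$ in total variation of a standard normal variable $\xi$.

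*Step 4: the gain from sparsity.* Let $\delta>0$. Fix $q\in(0,q_0]$, where $q_0$ is a small constant, and define $u\ge2$ by $\mathbb P(|\xi|>u)=q$. Up to universal factors, $u^2$ equals $\log(e/q)$, and both probabilities $\mathbb P(|\xi|>u\pm1/u)$ equal $q$.

By averaging, there are disjoint nonrandom index sets $I_1,I_2$ of size $\lfloor qp\rfloor$ such that the set $\mathcal P$ of good pairs in $I_1\times I_2$ has at least $c_2\lfloor qp\rfloor^2$ elements. Put $t=c_2/(2C_1)$ and

$$g(x)=\mathrm{sgn}(x)\min\{u(|x|-u)_+,\,1\},\qquad H_{ij}=H_{ji}=\frac{tu}{\sqrt n}\,g(\xi_{ij})\quad\text{for }(i,j)\in\mathcal P.$$

All other entries of $H$ are zero.

For a fixed bounded Lipschitz function $\varphi$, the sum $\sum_{\mathcal P}\varphi(\xi_{ij})$ is $O(p)$-Lipschitz on $\mathcal G$. By Step 3 and Lemma S1, it equals $|\mathcal P|\,\mathbb E\varphi(\xi)+o_P(p^2)$. Apply this to $|g|$, and to a function lying between the indicators of $\{|x|>u\}$ and $\{|x|>u-1/u\}$. With probability tending to one,

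$$\sum_{\mathcal P}|g(\xi_{ij})|\ge cq^3p^2,\qquad\|H\|_0\le C_2q^3p^2,$$

where we may take $C_2\ge1$.

To bound $\|H\|_2$, let $H_{12}$ be the $I_1\times I_2$ block of $H$. As $g$ is odd and bounded, Step 3 gives $|\mathbb EH_{ij}|\le Cu/n$, so $\|\mathbb EH_{12}\|_2\le Cuq$. For unit vectors $b_1,b_2$, the function $b_1'H_{12}b_2$ is $Cu^2/\sqrt p$-Lipschitz on $\mathcal G$. Apply Lemma S1 with $x=5qp$ on $1/4$-nets of the two unit spheres, each of size at most $9^{qp}$. With probability tending to one,

$$\|H\|_2=\|H_{12}\|_2\le Cu^2\sqrt q\le c_0/2,$$

provided that $q_0$ is small enough.

Since $xg(x)\ge u|g(x)|$ and $g^2\le|g|$,

$$\mathrm{tr}(H\Gamma)-C_1\|H\|_F^2\ge\frac{2u^2}n(tc_2-C_1t^2)\sum_{\mathcal P}|g(\xi_{ij})|\ge c\,p\,q^3\log(e/q).$$

Finally, choose $q=\min\{q_0,(\delta/(2C_2))^{1/3}\}$, so that $q^3\log(e/q)\ge c\delta\log(e/\delta)$. With probability tending to one, $D_0+H\succ0$ and $\|D_0+H\|_0\le\delta p^2/2+o(p^2)\le s$. Inequality (S9) completes the proof. ∎

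### S4 | Proof of Theorem 3

Put $\epsilon_n=\sqrt{(\log p)/n}$. Statements about random matrices below hold with probability tending to one.

Since $\psi P\preceq L^*$, we have $\psi\|P\|_\infty\le1/c_0$. For large $p$ we also have $\rho\ge\psi\|P\|_\infty$, so $|(S_\psi)_{ij}|\le|S^*_{ij}|$ for $i\ne j$. By diagonal dominance, $S_\psi$ and $S_\psi-\psi\,\mathrm{diag}(P)$ have eigenvalues in $[c_0,C]$. Let $\mathcal S$ be the compact convex set of symmetric matrices $S$ that vanish outside the support of $S^*$ and satisfy $\|S-S_\psi\|_\infty\le1$. Its members are bounded.

*Step 1: the low rank part.* For $S\in\mathcal S$, put $H=\hat\Sigma_X-S$. All bounds in this step are uniform in $S$. The predictors have bounded variances, so Bernstein's inequality gives $\|\hat\Sigma_X-\Sigma_X\|_\infty=O_P(\epsilon_n)$. Hence the largest column norm of $H-L^*$ is $O_P(\sqrt p\,\epsilon_n)$, and $\|H-L^*\|_F=O_P(p\,\epsilon_n)$.

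By Weyl's inequality, $\lambda_r(H)\ge(1-c_0/2)\lambda_r(L^*)$, and the last $p-r$ eigenvalues of $H$ have modulus at most $\|W\|_2+\|S\|_2\le C$. Let $\hat P$ project onto the $r$ leading eigenvectors of $H$. The positive part of $H-\psi I$ is then $L(S)=(H-\psi I)\hat P$.

Let $\chi$ equal zero below $\lambda_r(L^*)/4$, equal one above $\lambda_r(L^*)/2$, and be linear in between. Put $g_1(x)=\chi(x)/x$ and $g_2(x)=\psi\chi(x)/x^2$, with $g_1(0)=g_2(0)=0$. Both functions are bounded by $C/p$ and are $C/p^2$-Lipschitz. We have

$$H\hat P=Hg_1(H)H,\quad\psi\hat P=Hg_2(H)H,\quad L^*=L^*g_1(L^*)L^*,\quad\psi P=L^*g_2(L^*)L^*.$$

By (S8), $\|g_l(H)-g_l(L^*)\|_2=O_P(\epsilon_n/p)$ for $l=1,2$. Each entry of the products above is a bilinear form in two columns of $H$ or $L^*$, and the columns of $L^*$ have norm at most $C\sqrt p$. It follows that

$$\|H\hat P-L^*\|_\infty+\psi\|\hat P-P\|_\infty=O_P(\epsilon_n),$$

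and consequently

$$\|\hat\Sigma_X-L(S)-S^*-\psi P\|_\infty=O_P(\epsilon_n).\tag{S11}$$

*Step 2: the solution of (2).* By (S11) and the condition on $\rho$, the continuous map $S\mapsto\mathcal T_\rho\{\hat\Sigma_X-L(S)\}$ sends $\mathcal S$ into itself, and its values are entrywise within $O_P(\epsilon_n)$ of $S_\psi$. Brouwer's theorem gives a fixed point $\hat S_A$. With $\hat L_A=L(\hat S_A)$, we have

$$\hat L_A=(\hat\Sigma_X-\hat S_A-\psi I)_+,\qquad\hat S_A=\mathcal T_\rho(\hat\Sigma_X-\hat L_A).$$

These are the optimality conditions of the convex problem (2). From now on, $H$ and $\hat P$ correspond to $S=\hat S_A$.

By strict convexity of the loss, all solutions share the residual $V=\hat\Sigma_X-L-S=\psi\hat P+H(I-\hat P)$. Optimality requires $(\psi I-V)L=0$, so $L=\hat PL\hat P$. Outside the support of $S^*$, (S11) gives $|V_{ij}|<\rho$, which forces $S_{ij}=0$. The difference $T$ between the sparse parts of two solutions therefore satisfies $T=\hat PT\hat P$ and has at most $1/c_0$ nonzeros per row. Hence

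$$\|T\|_\infty\le\|\hat P\|_\infty\|T\|_2\le(C/\psi)\|T\|_\infty.$$

As $\psi\to\infty$, we get $T=0$, and the solution is unique.

*Step 3: the errors.* The components of UNALCE are $\hat L_U=H\hat P$ and $\hat S_U=\hat S_A-\psi\,\mathrm{diag}(\hat P)$. Since the number of nonzeros per row is bounded, $\hat S_A$ and $\hat S_U$ are within $O_P(\epsilon_n)$ in spectral norm of $S_\psi$ and $S_\psi-\psi\,\mathrm{diag}(P)$, respectively.

The matrix $\hat\Sigma_X-\hat L_U=H(I-\hat P)+\hat S_A$ is bounded. Moreover, $\hat L_U=\hat L_A(I+\psi\hat L_A^+)$, where the Moore–Penrose inverse satisfies $\|\psi\hat L_A^+\|_2\le2/c_0$. Lemma S3 therefore applies to both $\hat\Sigma_A$ and $\hat\Sigma_U$ and gives the two formulas. ∎
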